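\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Winning points in the Euclidean voting game: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two candidates take positions in $\R^d$, one after the other, and each of finitely many distinct voters supports the nearer one. For $d\ge2$, Stylianou characterized the positions at which the first candidate cannot be outvoted, in terms of balanced lines and of perfect hyperplanes. We give a short, self-contained proof of this characterization. It treats all dimensions at once and does not use the Sylvester--Gallai theorem. We also make one correction. When the voters are collinear and even in number, a point can lie on every perfect hyperplane without being winning, although the criterion for the existence of a winning point remains true.
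\end{abstract}

\section{Introduction}

Let $S\subset\R^d$ be a set of $n\ge1$ distinct points, called \emph{voters}. Alice announces a point $a\in\R^d$, and Bob replies with a point $b\in\R^d$. Each voter supports the candidate who is nearer in Euclidean distance, and abstains if the two distances agree. A point $a$ is \emph{winning} if no reply gives Bob more votes than Alice, and we say that \emph{Alice wins} if a winning point exists.

For $d=1$, the winning points are the medians of $S$, by the theorem of Hotelling \cite{Hotelling} and Black \cite{Black}. We assume throughout that $d\ge2$. Our aim is a simpler proof of the two main theorems of Stylianou \cite{Sty}, which describe the winning points for odd and for even $n$.

Parts of that description have a longer history. The pairing of voters on opposite sides of an equilibrium is due to Plott \cite{Plott}. In computational geometry, winning points are called \emph{plurality points}. They were studied by Wu, Lin, Wang and Chao \cite{Wu}, and by de Berg, Gudmundsson and Mehr \cite{BGM}, who already have the characterization by balanced lines.\footnote{This last attribution is from memory, as is our recollection that the proof in \cite{BGM} uses the Sylvester--Gallai theorem. Our detailed comparison is with \cite{Sty} and \cite{BDM}.} Bilyk, Dai and Matzke \cite[Theorem 3.5]{BDM} met the same geometry when classifying the finite subsets of a sphere that almost every hemisphere splits as evenly as possible. In both \cite{Sty} and \cite{BDM}, the key step of showing that certain lines are coplanar rests on the Sylvester--Gallai theorem.

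We start from the classical half-space criterion (see \cite{DDH} and \cite[Theorem 1.1]{Sty}). Whenever we examine a point $x$, we translate it to the origin and write
\[
N(u)=|\{s\in S:\ip us>0\}|\qquad(u\in\R^d).
\]
A vector $u$ is \emph{generic} if $\ip u\cdot$ is injective on $S\cup\{0\}$. Generic vectors are dense in $\R^d$.

\begin{lemma}\label{lem:half}
The origin is winning if and only if $N(u)\le n/2$ for all $u$. It suffices to check this inequality for generic $u$.
\end{lemma}

\begin{proof}
Against $b\ne0$, Alice receives every voter $s$ with $\ip bs\le0$, and hence at least $n-N(b)$ votes. On the other hand, the reply $b=\epsilon u$, with $\epsilon>0$ small, gives Bob $N(u)$ votes. This proves the first claim. The second holds because $N(u')\ge N(u)$ for all $u'$ close enough to $u$.
\end{proof}

We use the terminology of \cite{Sty}. Removing a point $x$ from a line $l$ leaves two open half-lines $l^+$ and $l^-$. The line is:
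\begin{itemize}
\item \emph{even-balanced} about $x$, if $|l^+\cap S|=|l^-\cap S|$;
\item \emph{odd-balanced} about $x$, if these two numbers differ by exactly one;
\item \emph{balanced} about $x$, in either of these cases.
\end{itemize}
Hyperplanes are affine. For odd $n$, a hyperplane is \emph{good} if its two open sides hold equally many voters, and \emph{perfect} if it is good and contains exactly one voter.

\begin{theorem}[{\cite[Theorem 1.2]{Sty}}]\label{thm:odd}
Let $n$ be odd. For $x\in\R^d$, each of the following is equivalent to $x$ being winning:
\begin{enumerate}[(i)]
\item all hyperplanes through $x$ are good;
\item $x$ lies on all perfect hyperplanes;
\item all lines through $x$ are even-balanced.
\end{enumerate}
Any such $x$ belongs to $S$. Thus Alice wins exactly when some voter satisfies these conditions.
\end{theorem}

For even $n$, a hyperplane is \emph{perfect} if each of its open sides holds fewer than $n/2$ voters.

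\begin{theorem}[{\cite[Theorem 1.3]{Sty}}, corrected for collinear sets]\label{thm:even}
Let $n$ be even, and consider the following conditions on $x\in\R^d$.
\begin{enumerate}[(i)]
\item The point $x$ lies on all perfect hyperplanes.
\item All lines through $x$ are balanced and, with $k$ denoting the number of odd-balanced ones, one of the following holds:
\begin{itemize}
\item $k=0$ and $x\notin S$;
\item $k$ is odd, $x\in S$, and the odd-balanced lines lie in one plane. When their half-lines are labelled $l_1^+,\dots,l_k^+,l_1^-,\dots,l_k^-$ in cyclic order, the differences $|l_i^+\cap S|-|l_i^-\cap S|$, for $i=1,\dots,k$, alternate in sign.
\end{itemize}
\end{enumerate}
A point is winning if and only if it satisfies (ii). Every winning point satisfies (i), and the converse holds if $S$ is not collinear. For every $S$, collinear or not, Alice wins if and only if some point satisfies (i), and if and only if some point satisfies (ii).
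\end{theorem}

\begin{remark}
In \cite{Sty}, a point satisfying (i) is asserted to be winning with no assumption on $S$. This fails whenever $n$ is even and $S$ lies on a line $l$. A hyperplane that does not contain $l$ then contains at most one voter, so one of its open sides holds at least $n/2$ voters, and it is not perfect. Hence every point of $l$ satisfies (i), including those outside the convex hull of $S$, where Bob can take every vote. This false case is the only part of the original statement that we omit.
\end{remark}

The proof in \cite{Sty} first settles the plane, using a case analysis and a rotating line for even $n$. It then passes to $\R^d$ by projection, by a perturbation lemma applied in several cases, and by the Sylvester--Gallai theorem. We use three short arguments instead, and rely on no outside result. Adding the counts of two half-spaces shows that opposite planar sectors at a winning point hold almost equally many voters (Lemma \ref{lem:sector}). This one inequality gives balance and alternation, for both parities. It also tells us \emph{where} a third odd-balanced line lies in the plane of two given ones, whereas \cite{Sty} and \cite{BDM} use only its existence. With that information, coplanarity follows by inscribing one triangle in another (Lemma \ref{lem:plane}). Finally, convexity shows directly that the condition on perfect hyperplanes is sufficient for non-collinear sets of even size (Lemma \ref{lem:tilt}), with no reference to balanced lines.

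\section{The condition on balanced lines}

In this section $n$ may have either parity. Put $\delta=1$ if $0\in S$, and $\delta=0$ otherwise. The \emph{excess} of a set $C\subset\R^d$ is
\[
e(C)=|S\cap C|-|S\cap(-C)|.
\]
By a \emph{ray} we mean an open half-line starting at the origin. A ray is \emph{heavy} if its excess is positive, and \emph{light} if its excess is negative. There are finitely many rays of these two kinds, and $r$ is heavy exactly when $-r$ is light.

A \emph{sector} is a set $C=\{\alpha p+\beta q:\alpha,\beta\ge0\}$, where the non-zero vectors $p,q$ are either linearly independent or equal. Its excess is the sum of the excesses of its rays. The next lemma is a discrete counterpart of the equality of opposite cones for continuous electorates \cite{MOU}. The lexicographic perturbation in its proof is a standard device; compare \cite[Lemma 3.1]{Sty} and \cite{PLN}.

\begin{lemma}\label{lem:sector}
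If the origin is winning, then $|e(C)|\le\delta$ for every sector $C$.
\end{lemma}

\begin{proof}
Let $L$ be the linear span of $C$. Let $f,g\in L$ be the basis dual to $p,q$, or put $f=g=p$ if $p=q$. Then $C=\{y\in L:\ip fy\ge0,\ \ip gy\ge0\}$, and no non-zero vector of $L$ is orthogonal to both $f$ and $g$. Choose $w\in L^\perp$ that is orthogonal to no voter outside $L$ (so $w=0$ if $L=\R^d$). For large $t$, put
\[
u=t^2w+tf+g,\qquad v=-t^2w+tg+f.
\]
For each voter $s\ne0$, the signs of $\ip us$ and $\ip vs$ are those of the first non-zero entries of
\[
\big(\ip ws,\ip fs,\ip gs\big)\qquad\text{and}\qquad\big(-\ip ws,\ip gs,\ip fs\big),
\]
respectively. These signs are both positive if $s\in C$, both negative if $s\in-C$, and opposite otherwise. Therefore $N(u)+N(v)=n-\delta+e(C)$. By Lemma \ref{lem:half} this is at most $n$, so $e(C)\le\delta$. The same bound holds for $e(-C)=-e(C)$.
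\end{proof}

Part (b) below adapts a folklore argument with a smallest monochromatic triangle. That argument shows that a finite red and blue point set is collinear if any two points of one colour have a point of the other colour between them. See \cite{KPW} for this fact in the language of visibility graphs.

\begin{lemma}\label{lem:plane}
Suppose that the origin is winning.
\begin{enumerate}[(a)]
\item Any two distinct heavy rays bound a sector that contains a light ray in its relative interior. The same holds with `heavy' and `light' exchanged.
\item All heavy and light rays lie in one plane.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two distinct heavy rays are not opposite, so they bound a sector $C$. If $C$ contained no light ray, then $e(C)\ge2$, contrary to Lemma \ref{lem:sector}. Reflection in the origin gives the second statement.

(b) Suppose not. Then there are three linearly independent rays of the same kind. Among the finitely many such triples, heavy or light, choose one whose convex cone is minimal under inclusion, and let $p_1,p_2,p_3$ be its directions. By (a), there are rays of the other kind with directions
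\[
q_i=\sum_{j\ne i}m_{ij}p_j\qquad(i=1,2,3),\qquad\text{where all } m_{ij}>0.
\]
The $q_i$ are independent, since their determinant in the basis $p_1,p_2,p_3$ is $m_{12}m_{23}m_{31}+m_{13}m_{21}m_{32}>0$. Their cone lies inside that of the $p_i$. It misses $p_1$, because each of its non-zero vectors has at least two positive coordinates in this basis. This contradicts minimality.
\end{proof}

\begin{prop}\label{prop:lines}
The origin is winning if and only if all lines through it are balanced and, with $k$ denoting the number of odd-balanced ones, either
\begin{enumerate}[(A)]
\item $k=0$; or
\item $k>0$, $\delta=1$, the odd-balanced lines are coplanar, and their $2k$ rays are alternately heavy and light in cyclic order.
\end{enumerate}
In case (A), $n\equiv\delta\pmod2$. In case (B), $k$ is odd and $n$ is even.
\end{prop}

\begin{proof}
Let the origin be winning. Lemma \ref{lem:sector} with $p=q$ gives $|e(r)|\le\delta$ for every ray $r$. So all lines through the origin are balanced, and $k>0$ forces $\delta=1$. The rays of the odd-balanced lines are precisely the heavy and light rays, and they are coplanar by Lemma \ref{lem:plane}(b). Alternation is automatic if $k=1$. If $k\ge2$, the angular gap between consecutive rays is less than $\pi$, so they are of different kinds by Lemma \ref{lem:plane}(a).

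Conversely, assume the stated conditions, and let $u$ be generic. Then $N(u)+N(-u)=n-\delta$, while $N(u)-N(-u)$ is the total excess of the rays on which $\ip u\cdot$ is positive. In case (A) this total is $0$. In case (B) it comes from $k$ consecutive rays whose excesses are alternately $1$ and $-1$, so it is at most $1=\delta$. In both cases $2N(u)\le n$, and Lemma \ref{lem:half} applies.

Finally, counting the voters line by line gives $n\equiv\delta+k\pmod2$. In case (B), opposite rays are $k$ steps apart and of different kinds, so $k$ is odd.
\end{proof}

\section{The condition on perfect hyperplanes}

Necessity has the same proof for both parities, and is also observed in \cite{Sty}.

\begin{obs}\label{obs:perfect}
A winning point lies on every perfect hyperplane.
\end{obs}

\begin{proof}
Suppose that a perfect hyperplane misses the origin, and write it as $\{y:\ip uy=\gamma\}$ with $\gamma>0$. Fewer than $n/2$ voters satisfy $\ip us<\gamma$. Hence $N(u)>n/2$, and the origin is not winning.
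\end{proof}

\subsection{Odd number of voters}

\begin{proof}[Proof of Theorem \ref{thm:odd}]
Take $x=0$. Since $n$ is odd, case (B) of Proposition \ref{prop:lines} cannot occur. So $x$ is winning if and only if (iii) holds, and then $\delta=1$, that is, $x\in S$.

If $H$ is a hyperplane through $x$, then each line through $x$ either lies in $H$ or has one ray on each side of $H$. Thus (iii) implies (i). In turn, (i) implies that $x$ is winning, by Lemma \ref{lem:half}.

A winning point satisfies (ii), by Observation \ref{obs:perfect}. Conversely, assume (ii), let $u$ be generic, and let $\gamma$ be the median of the $n$ distinct numbers $\ip us$, $s\in S$. The hyperplane $\{y:\ip uy=\gamma\}$ is perfect, so $\gamma=0$ and $N(u)=(n-1)/2$. By Lemma \ref{lem:half}, $x$ is winning.
\end{proof}

\subsection{Even number of voters}

We now split the voters into two equal halves by a hyperplane, and tilt it in two opposite directions until it touches both halves. Reductions to such extreme directions are familiar from the study of Tukey depth regions; see, for example, \cite{LLZ}.

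\begin{lemma}\label{lem:tilt}
Let $n$ be even, and suppose that $S$ is not collinear. If the origin lies on all perfect hyperplanes, then it is winning.
\end{lemma}

\begin{proof}
Fix $u\in\R^d$. Sort the voters by the value of $\ip us$, breaking ties arbitrarily, and let $B$ be the bottom $n/2$ and $T$ the top $n/2$. Then $\ip uz\ge0$ for every $z$ in
\[
D=\{s-s':s\in T,\ s'\in B\}.
\]
As $S$ is not collinear, $D$ contains two linearly independent vectors. So we can choose $w$ such that $\ip w\cdot$ takes both signs on $D$. The set
\[
I=\{\lambda\in\R:\ip{u+\lambda w}{z}\ge0\text{ for all }z\in D\}
\]
is then a closed, bounded interval containing $0$.

Let $c=u+\lambda w$, where $\lambda$ is either endpoint of $I$. One of the inequalities defining $I$ is tight at $\lambda$, so
\[
\max_{s\in B}\ip cs=\min_{s\in T}\ip cs .
\]
Call this common value $\gamma$. If $c\ne0$, the hyperplane $\{y:\ip cy=\gamma\}$ has a proper subset of $T$ on one open side and a proper subset of $B$ on the other. It is therefore perfect, and so $\gamma=0$. If $c=0$, then $\gamma=0$ trivially.

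Thus both choices of $c$ satisfy $\ip cs\le0$ for all $s\in B$. So does $u$, which is a convex combination of them. Hence $N(u)\le|T|=n/2$, and Lemma \ref{lem:half} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}]
For even $n$, cases (A) and (B) of Proposition \ref{prop:lines}, with their parity statements, are the two alternatives in (ii). So the winning points are exactly those satisfying (ii). They satisfy (i) by Observation \ref{obs:perfect}, and Lemma \ref{lem:tilt} gives the converse when $S$ is not collinear.

Only the existence statement for collinear $S$ remains. In that case, the midpoint of the two middle voters satisfies (ii) with $k=0$. It is therefore winning and satisfies (i), so all three existence assertions are true.
\end{proof}

\end{document}
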